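\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\bO}{\mathcal{O}}

\begin{document}
\begin{frontmatter}

\title{Minimal norm solutions without saddle points: an exact convergence criterion and the universality of a Tikhonov regularized inertial primal-dual dynamical system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convergence theory of inertial primal-dual dynamics for linearly constrained convex optimization rests on the existence of a saddle point. In a Hilbert space, a solvable problem need not have one. We determine what can be achieved without this hypothesis. For the Tikhonov regularized system of Zhu, Hu and Fang with a slowly vanishing parameter $\epsilon(t)$, we give a necessary and sufficient condition for the whole primal trajectory to converge strongly to the minimal norm solution with objective residual $o(\epsilon(t))$. Every solvable problem satisfies it for a suitable $\epsilon$. We then prove that no deterministic first order algorithm and no well-posed dynamical system, however adaptive, converges on all solvable problems, even weakly and even for one fixed quadratic objective. Finally, we show that the system is universal. Given any class of problems defined by bounds on the quadratic penalty gap, some method converges weakly on the whole class if and only if the system, with one fixed function $\epsilon$, converges strongly on the whole class.
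\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Problem statement and motivation}

Consider the problem
\begin{equation}\label{P}
\min_{x\in\X} f(x)\quad\text{s.t.}\quad Ax=b .
\end{equation}
Here $\X,\Y$ are real Hilbert spaces, $A:\X\to\Y$ is bounded and linear with adjoint $A^T$, and $f:\X\to\mathbb R$ is convex with a Lipschitz continuous gradient. We only assume that the solution set $S$ is nonempty. Let $f^*$ be the optimal value and $\bar x=\mathrm{Proj}_S0$ the minimal norm solution. Put
$$\Lag(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle,\qquad \Lag_\rho(x,\lambda)=\Lag(x,\lambda)+\frac\rho2\|Ax-b\|^2,$$
and let $\Omega$ be the set of saddle points of $\Lag$.

To compute $\bar x$, Zhu, Hu and Fang \cite{ZHF} introduced, for $t\ge t_0>0$, the system
\begin{equation}\label{S}
\begin{cases}
\ddot x(t)+\frac\alpha t\dot x(t)=-\beta(t)\big(\nabla_x\Lag_\rho(x(t),\lambda(t)+\theta t\dot\lambda(t))+\epsilon(t)x(t)\big),\\
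\ddot\lambda(t)+\frac\alpha t\dot\lambda(t)=\beta(t)\big(A(x(t)+\theta t\dot x(t))-b\big),
\end{cases}
\end{equation}
in which only the primal variable is regularized. Under hypotheses that include $\Omega\ne\emptyset$ and $t^2\beta(t)\epsilon(t)\to+\infty$, they obtained $\liminf_{t\to+\infty}\|x(t)-\bar x\|=0$.

Strong convergence is a separate issue only in infinite dimension, and there the hypothesis $\Omega\neq\emptyset$ is a serious one. Optimality gives $\nabla f(\bar x)\in\overline{\mathrm{ran}\,A^T}$, whereas a saddle point requires $\nabla f(\bar x)\in\mathrm{ran}\,A^T$. If the range of $A$ is not closed, as for integral equations of the first kind or terminal constraints on a diffusion, the second space is meagre in the first. This raises two questions. When does System \eqref{S} find $\bar x$ in the absence of a saddle point? Could another method, for instance one that adapts $\epsilon$ to the trajectory, solve more problems?

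We answer both questions under the following conditions on the parameters.

\begin{assumption}\label{A1}
We have $\alpha>1$, $\theta\ge\frac1{\alpha-1}$ and $\rho\ge0$. The functions $\beta,\epsilon:[t_0,+\infty)\to(0,+\infty)$ are of class $C^1$, $\epsilon$ is nonincreasing and tends to zero, and
\begin{gather}
t\dot\beta(t)\le\frac{1-2\theta}{\theta}\beta(t),\qquad t\ge t_0,\label{SC}\\
\int_{t_0}^t u\beta(u)\epsilon(u)\,du=\bO\big(t^2\beta(t)\epsilon(t)\big).\label{GC}
\end{gather}
\end{assumption}

Condition \eqref{SC} is the scaling condition of \cite{HN,ZHF}. Condition \eqref{GC} is a quantitative strengthening of $t^2\beta\epsilon\to+\infty$. It holds in the model case $\beta\epsilon=c/t^r$, $r<2$. By the Cauchy--Lipschitz theorem, System \eqref{S} has a unique global $C^2$ solution for all initial data.

The role of the multiplier will be taken by two gap functions. For $\sigma,\eta>0$ and $N(x)=\frac12(\|x\|^2-\|\bar x\|^2)$, define
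\begin{align}
\omega(\sigma)&=\max_{\|x-\bar x\|\le1}\Big\{f^*-f(x)-\frac\sigma2\|Ax-b\|^2\Big\},\label{om}\\
\Delta(\sigma,\eta)&=\max_{x\in\X}\Big\{f^*-f(x)-\frac\sigma2\|Ax-b\|^2-\eta N(x)\Big\}.\label{De}
\end{align}
Both are nonnegative. The \emph{penalty gap} $\omega$ tends to zero for every solvable problem, and a saddle point exists exactly when $\omega(\sigma)=\bO(1/\sigma)$. Our results are the following.

\begin{itemize}
\item \emph{An exact criterion} (Theorem \ref{Tstrong}). We have $x(t)\to\bar x$ strongly together with $f(x(t))-f^*=o(\epsilon(t))$ if and only if $\Delta(t^2\beta(t),\epsilon(t))=o(\epsilon(t))$. A sufficient condition is $\omega(t^2\beta(t))=o(\epsilon(t))$.
\item \emph{Impossibility} (Theorem \ref{Tneg}). Every method that converges weakly on the problems with a saddle point has unbounded iterates on some uniquely solvable quadratic problem. Methods include all deterministic first order algorithms and all dynamical systems that depend continuously on $A$.
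\item \emph{Universality} (Theorem \ref{Tuniv}). If some method converges weakly on a class of problems defined by an arbitrary family of bounds on $\omega$, then System \eqref{S} with one fixed $\epsilon$ converges strongly to $\bar x$ on that class. These classes are characterized explicitly.
\end{itemize}

\subsection{Related works}
\subsubsection{Inertial dynamical systems with Tikhonov regularization}

Attouch, Chbani and Riahi \cite{ACR} added a Tikhonov term to the equation of Su, Boyd and Cand\`es \cite{SBC} and proved a result of $\liminf$ type. System \eqref{S} without regularization goes back to Zeng, Lei and Chen \cite{ZLC}, Bo\c t and Nguyen \cite{BN}, and Hulett and Nguyen \cite{HN}. Its primal regularization is the subject of \cite{ZHF}.

Convergence of the whole trajectory has since been proved for related systems. Li and Xiao \cite{LX1} treat a mixed order system in finite dimension, including the critical case $\epsilon=c/t^2$. The papers \cite{ZHF2,BCNR,LX2} regularize both variables and reach the minimal norm saddle point. All these primal-dual results assume $\Omega\neq\emptyset$. Example \ref{E1} shows why it matters, when $\Omega=\emptyset$, that System \eqref{S} leaves the dual variable unregularized.

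We use the energy of \cite{BN,HN,ZHF}, centered at an approximate multiplier that depends on the final time. As in Cominetti, Peypouquet and Sorin \cite{CPS} and in \cite{LX2}, we first locate the weak cluster points and then use the energy estimate a second time.

\subsubsection{Problems without multipliers and lower bounds}

For static penalty methods it is classical that the Tikhonov parameter should dominate the error of the penalty; see Vasil'ev \cite{Vas}. Problem dependent sufficient conditions of this kind also appear in hierarchical minimization \cite{Cab,AC}. Malitsky \cite{Mal} studied a primal-dual algorithm in degenerate cases by rewriting it as a primal method. We know of no necessary and sufficient condition for primal-dual dynamics without multipliers.

The lower bounds of Nemirovsky \cite{Nem} and Ouyang and Xu \cite{OX} limit the speed of first order methods. Zhang et al.\ \cite{ZCXZ} showed that zero-respecting methods have no uniform rate for the optimal value of a simple bilevel problem. In these results the hard instance depends on the number of iterations, so convergence on every single instance is not excluded. Theorem \ref{Tneg} excludes it. Its proof uses a resisting oracle in the manner of \cite{Nem} inside a diagonal argument. Diagonal and category arguments are familiar from the theory of regularizability \cite{Vin} and of the solvability complexity index \cite{SCI}. The way we select the active stages is akin to Talagrand's description of meagre filters \cite{Tal}.

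\subsection{Organization}

Section 2 contains the energy estimates and characterizes the rate $\bO(\epsilon(t))$. Section 3 proves the criterion for strong convergence. The impossibility theorem is proved in Section 4 and the universality theorem in Section 5. Section 6 works out two examples. Two elementary lemmas are deferred to the Appendix.

\section{Minimization properties}

We write $[c]_\pm=\max\{\pm c,0\}$. The letter $C$ denotes constants that may depend on the problem, the parameters and the initial data, but not on time. We begin with the gap functions.

\begin{lemma}\label{Lgap}
Let $p=p(\sigma,\eta)$ be the maximizer in \eqref{De}.
\begin{itemize}
\item[(i)] The functions $\omega(\sigma)$ and $\Delta(\sigma,\eta)$ are nonincreasing in $\sigma$, while $\sigma\omega(\sigma)$ and $\sigma\Delta(\sigma,\eta)$ are nondecreasing. Moreover, $\omega(\sigma)\to0$ as $\sigma\to+\infty$.
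\item[(ii)] For $\ell=\sigma(Ap-b)$ and all $x\in\X$,
\begin{gather}
\frac\eta2\|p-\bar x\|^2+\frac{\|\ell\|^2}{2\sigma}\le\Delta(\sigma,\eta),\label{g1}\\
\Lag(x,\ell)-f^*+\eta N(x)+2\Delta(\sigma,\eta)\ge\frac\eta4\|x-\bar x\|^2.\label{g2}
\end{gather}
\item[(iii)] Let $\sigma\to+\infty$ and $\eta\to0$ along some curve. Then $\omega(\sigma)=\bO(\eta)$ if and only if $\Delta(\sigma,\eta)=\bO(\eta)$, and in this case $[N(p)]_-\to0$. If $\omega(\sigma)=o(\eta)$, then $\Delta(\sigma,\eta)=o(\eta)$.
\item[(iv)] For every $\ell\in\Y$,
\begin{equation}\label{g3}
\omega(\sigma)\le\frac{\|\ell\|^2}{2\sigma}+\|\nabla f(\bar x)+A^T\ell\|.
\end{equation}
Further, $\Omega\ne\emptyset$ if and only if $\omega(\sigma)=\bO(1/\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first claim is clear. For $0<c\le1$, test \eqref{om} and \eqref{De} with $\bar x+c(x-\bar x)$. Convexity of $f$ and $N$ gives $\omega(\sigma)\ge c\,\omega(c\sigma)$ and $\Delta(\sigma,\eta)\ge c\,\Delta(c\sigma,\eta)$, which is the second claim. A maximizer $y_\sigma$ in \eqref{om} satisfies $f(y_\sigma)+\frac\sigma2\|Ay_\sigma-b\|^2\le f^*$. Since $f$ is bounded below on bounded sets, $Ay_\sigma\to b$. By Lemma \ref{Lclu}, $\omega(\sigma)\le f^*-f(y_\sigma)\to0$.

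(ii) The function $\Lag(\cdot,\ell)-f^*+\eta N$ is $\eta$-strongly convex. Its gradient vanishes at $p$, and its value there is $-\Delta(\sigma,\eta)+\|\ell\|^2/(2\sigma)$. Hence
$$\Lag(x,\ell)-f^*+\eta N(x)+\Delta(\sigma,\eta)\ge\frac\eta2\|x-p\|^2+\frac{\|\ell\|^2}{2\sigma}.$$
The choice $x=\bar x$ gives \eqref{g1}. Adding \eqref{g1} to the last inequality gives \eqref{g2}.

(iii) On the ball in \eqref{om} we have $N\le\|\bar x\|+\frac12$, so $\omega\le\Delta+\eta(\|\bar x\|+\frac12)$. The function maximized in \eqref{om} is concave and vanishes at $\bar x$. It is therefore at most $\omega(\sigma)(1+\|x-\bar x\|)$ on all of $\X$, and
\begin{equation}\label{g4}
0\le\Delta(\sigma,\eta)\le\omega(\sigma)(1+\|p-\bar x\|)-\eta N(p).
\end{equation}
If $\omega=\bO(\eta)$, then \eqref{g4} shows that $p$ is bounded and $\Delta=\bO(\eta)$. From $\Delta\ge0$ we also get $f(p)+\frac\sigma2\|Ap-b\|^2\le f^*+\frac\eta2\|\bar x\|^2$, so Lemma \ref{Lclu} gives $[N(p)]_-\to0$. The last claim now follows from \eqref{g4}.

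(iv) Inequality \eqref{g3} follows from
$$f^*-f(x)\le-\langle\nabla f(\bar x)+A^T\ell,x-\bar x\rangle+\langle\ell,Ax-b\rangle .$$
It gives $\omega=\bO(1/\sigma)$ if a multiplier exists. Conversely, let $\omega=\bO(1/\sigma)$ and take $\eta=1/\sigma$. By (iii) and \eqref{g1}, the vectors $\ell$ in (ii) stay bounded. By \eqref{g2}, any weak cluster point $\lambda^*$ of them satisfies $\Lag(\cdot,\lambda^*)\ge f^*$. Thus $(\bar x,\lambda^*)\in\Omega$.
\end{proof}

In the proofs we use the time $s=\theta^{-1}\ln(t/t_0)$. We keep the names of the functions and denote $\frac d{ds}=\theta t\frac d{dt}$ by a prime. With
$$a=(\alpha-1)\theta\ge1,\qquad\tau=\theta^2t^2\beta,\qquad w=\tau\epsilon,\qquad\mu=\lambda+\lambda',$$
System \eqref{S} becomes
\begin{equation}\label{Ss}
x''+ax'=-\tau\nabla_x\Lag_\rho(x,\mu)-wx,\qquad\lambda''+a\lambda'=\tau\big(A(x+x')-b\big).
\end{equation}
Condition \eqref{SC} says that $\tau'\le\tau$. Since $\epsilon'\le0$, it follows that
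\begin{equation}\label{wt}
w-w'\ge(\tau-\tau')\epsilon\ge0 .
\end{equation}
For $v\in\{\tau,w\}$ and a continuous scalar or vector function $\varphi$, set
$$I_v[\varphi](s)=v(s)\varphi(s)+\int_0^s(v-v')\varphi\,dr .$$
This is a positive linear operation. For $\varphi$ of class $C^1$,
\begin{equation}\label{Ider}
I_v[\varphi]'=v(\varphi+\varphi').
\end{equation}
Put $T=I_\tau[1]=\tau(0)+\int_0^s\tau\,dr$ and $W=I_w[1]=w(0)+\int_0^sw\,dr$.

\begin{lemma}\label{Lw}
Suppose that Assumption \ref{A1} holds.
\begin{itemize}
\item[(i)] If $\varphi\ge0$, then $\epsilon(s)I_\tau[\varphi](s)\le I_\tau[\epsilon\varphi](s)\le I_w[\varphi](s)$.
\item[(ii)] There is $K\ge1$ such that $\tau\le T\le K\tau$ and $w\le W\le Kw$. For $r\le s$, both $T(s)/T(r)$ and $W(s)/W(r)$ lie in $[e^{(s-r)/K},e^{s-r}]$.
\item[(iii)] If $\varphi$ is bounded, then $I_v[\varphi]=\bO(v)$. If $\varphi\to0$, then $I_v[\varphi]=o(v)$.
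\end{itemize}
In particular $\tau,w\to+\infty$, and each of $\tau,w,\epsilon$ varies by a bounded factor on intervals of length one.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{wt} and the monotonicity of $\epsilon$. Positivity gives $\tau\le T$ and $w\le W$. Condition \eqref{GC} says that $\int_0^sw\,dr=\bO(w)$. This integral is bounded away from zero for $s\ge1$, so $W\le Kw$ on $[0,+\infty)$ for some $K$. By (i), $\epsilon T\le W$, whence $T\le K\tau$. Thus $T'/T$ and $W'/W$ lie in $[1/K,1]$, which proves (ii). For (iii), split the integral at a large fixed time and use $I_v[1]\le Kv$ and $v\to+\infty$.
\end{proof}

Given a solution of System \eqref{S}, define for $\ell\in\Y$
$$Q_\ell=\frac12\|x+x'-\bar x\|^2+\frac{a-1}2\|x-\bar x\|^2+\frac12\|\mu-\ell\|^2+\frac{a-1}2\|\lambda-\ell\|^2,$$
and write $Q=Q_0$.

\begin{lemma}\label{Len}
Suppose that Assumption \ref{A1} holds, and let $(x,\lambda)$ be a solution of System \eqref{S}.
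\begin{itemize}
\item[(i)] There is $C$ such that, for all $\ell\in\Y$ and at all times,
\begin{equation}\label{en}
\tfrac12Q+I_\tau[\Lag(x,\ell)-f^*]+I_w[N(x)]\le C(1+\|\ell\|^2).
\end{equation}
\item[(ii)] If $x$ is bounded and $Q=\bO(w)$, then
$$\tau\|Ax-b\|+\|x'\|+\|\lambda\|+\|\mu\|=\bO(\sqrt w).$$
The same holds with $o$ in place of $\bO$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $z=x+x'$. By \eqref{Ss},
\begin{align*}
z'&=(1-a)x'-\tau\nabla_x\Lag_\rho(x,\ell)-\tau A^T(\mu-\ell)-wx,\\
\mu'&=(1-a)\lambda'+\tau A(z-\bar x).
\end{align*}
The coupling terms cancel in $Q_\ell'$, and we get
$$Q_\ell'=(1-a)(\|x'\|^2+\|\lambda'\|^2)-\tau\langle z-\bar x,\nabla_x\Lag_\rho(x,\ell)\rangle-w\langle z-\bar x,x\rangle .$$
A differentiable convex function $\Psi$ with $\Psi(\bar x)=0$ satisfies $\langle z-\bar x,\nabla\Psi(x)\rangle\ge\Psi(x)+(\Psi(x))'$. Apply this to $\Lag_\rho(\cdot,\ell)-f^*$ and to $N$. By \eqref{Ider}, the function
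$$Q_\ell+I_\tau[\Lag_\rho(x,\ell)-f^*]+I_w[N(x)]$$
is nonincreasing. Its initial value is at most $C(1+\|\ell\|^2)$. It remains to use $\Lag_\rho\ge\Lag$ and $Q_\ell\ge\frac12Q-\frac a2\|\ell\|^2$.

(ii) The bounds on $x'$ and $\mu$ are immediate. For the feasibility violation we integrate the dual equation, as in \cite{HHF,ZHF}. By \eqref{Ss} and \eqref{Ider},
\begin{equation}\label{dual}
m:=I_\tau[Ax-b]=\lambda'+a\lambda+\text{const}=\mu+(a-1)\lambda+\text{const},
\end{equation}
so $\|m\|\le C(1+\sqrt Q)$. The function $J=\int_0^s(\tau-\tau')(Ax-b)\,dr$ satisfies
$$\tau(Ax-b)=m-J,\qquad J'=(1-\tau'/\tau)(m-J),\qquad J(0)=0.$$
Lemma \ref{Lrel} gives $\tau\|Ax-b\|\le2\max_{[0,s]}\|m\|$. Applied to $\lambda'=\mu-\lambda$, it also gives $\|\lambda(s)\|\le\|\lambda(0)\|+\max_{[0,s]}\|\mu\|$. Since $W$ increases to $+\infty$, running maxima preserve the bounds $\bO(\sqrt W)$ and $o(\sqrt W)$. We conclude with $W\le Kw$.
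\end{proof}

From now on let
$$p_s=p(\tau(s),\epsilon(s)),\qquad\ell_s=\tau(s)(Ap_s-b),\qquad\delta(s)=\frac{\Delta(\tau(s),\epsilon(s))}{\epsilon(s)},$$
\begin{equation}\label{Gs}
G_s(y)=\Lag(y,\ell_s)-f^*+\epsilon(s)N(y)+2\epsilon(s)\delta(s).
\end{equation}
By Lemma \ref{Lgap}(ii),
\begin{equation}\label{Gb}
G_s(y)\ge\frac{\epsilon(s)}4\|y-\bar x\|^2,\qquad\|\ell_s\|^2\le2\delta(s)w(s),\qquad\|p_s-\bar x\|^2\le2\delta(s).
\end{equation}
Along a solution we also put $\zeta=[f^*-f(x)]_+/\epsilon$ and
$$\kappa(s)=\max_{[s,s+1]}\Big\{\zeta+[N(x)]_-+\frac{\|x-\bar x\|^2+\|x'\|^2+\|\mu\|^2+\tau^2\|Ax-b\|^2}{w}\Big\}.$$
The next lemma bounds the trajectory in terms of $\delta$, and $\delta$ in terms of the trajectory.

\begin{lemma}\label{Lkey}
Suppose that Assumption \ref{A1} holds, and let $(x,\lambda)$ be a solution of System \eqref{S}. For all large $s$,
\begin{gather}
\tfrac12Q+\tau G_s(x(s))\le C(1+\delta w)+I_w\big[[N(x)]_-\big],\label{K1}\\
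\tfrac12Q+\tau[f(x)-f^*]_++w[N(x)]_+\le C+I_w\big[\zeta+[N(x)]_-\big],\label{K2}\\
\delta(s)\le2[N(p_s)]_-+C\kappa(s).\label{K3}
\end{gather}
\end{lemma}

\begin{proof}
Fix $s$ and use \eqref{en} at time $s$ with the constant vector $\ell=\ell_s$. We have
$$I_\tau[\Lag(x,\ell_s)-f^*]+I_w[N(x)]=I_\tau[G_s(x)]-2\epsilon(s)\delta(s)T+\big(I_w-\epsilon(s)I_\tau\big)[N(x)].$$
The first term on the right is at least $\tau(s)G_s(x(s))$, because $G_s\ge0$. By Lemma \ref{Lw}(i), the functional $I_w-\epsilon(s)I_\tau$ at time $s$ is positive and dominated by $I_w$. So the last term is at least $-I_w[[N(x)]_-]$. Now \eqref{K1} follows from \eqref{Gb} and $\epsilon T\le Kw$.

For \eqref{K2}, take $\ell=0$ in \eqref{en}, split $f(x)-f^*$ and $N(x)$ into positive and negative parts, and use $I_\tau[\epsilon\zeta]\le I_w[\zeta]$.

For \eqref{K3}, let $\tau(s)\ge2\rho$ and put $h(r)=\frac12\|x(r)-p_s\|^2$ for $r\in[s,s+1]$. Functions without an argument are evaluated at $r$. The primal equation and convexity give
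$$h''+ah'\le\|x'\|^2+\tau\big(\Lag_\rho(p_s,\mu)-\Lag(x,\mu)\big)+w\big(N(p_s)-N(x)\big).$$
By the definition of $p_s$,
\begin{align*}
\Lag_\rho(p_s,\mu)-f^*&=-\epsilon(s)\big(\delta(s)+N(p_s)\big)+\langle\mu,Ap_s-b\rangle-\tfrac{\tau(s)-\rho}2\|Ap_s-b\|^2\\
&\le-\epsilon(s)\big(\delta(s)+N(p_s)\big)+\|\mu\|^2/\tau(s).
\end{align*}
Moreover, $\tau(f^*-\Lag(x,\mu))\le w\zeta+\tau\|\mu\|\|Ax-b\|$ and $(\epsilon-\epsilon(s))N(p_s)\le\epsilon(s)[N(p_s)]_-$. With Lemma \ref{Lw}, these inequalities yield
$$\tau\,\epsilon(s)\big(\delta(s)-[N(p_s)]_-\big)\le-(h''+ah')+Cw(s)\kappa(s).$$
By \eqref{Gb},
$$|h'|\le\tfrac12\|x'\|^2+\|x-\bar x\|^2+\|p_s-\bar x\|^2\le Cw(s)\kappa(s)+2\delta(s).$$
Integrate over $[s,s+1]$ and use $\epsilon(s)\int_s^{s+1}\tau\,dr\ge w(s)/K$. This gives
$$\delta(s)\le[N(p_s)]_-+C\kappa(s)+C\delta(s)/w(s).$$
Since $w\to+\infty$, \eqref{K3} follows.
\end{proof}

\begin{theorem}\label{Tmin}
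Suppose that Assumption \ref{A1} holds. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\omega(t^2\beta(t))=\bO(\epsilon(t))$.
\item[(ii)] For every solution of System \eqref{S}, $x(t)$ is bounded, its weak cluster points belong to $S$, and
$$|f(x(t))-f^*|=\bO(\epsilon(t)),\qquad\|Ax(t)-b\|=\bO\Big(\sqrt{\tfrac{\epsilon(t)}{t^2\beta(t)}}\Big).$$
\item[(iii)] For some solution, $[f^*-f(x(t))]_+=\bO(\epsilon(t))$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{Lgap}(i), the factor $\theta^2$ in $\tau$ changes $\omega$ and $\Delta$ only by bounded factors. By Lemma \ref{Lgap}(iii), statement (i) therefore means that $\delta$ is bounded. Note also that $[N]_-\le\frac12\|\bar x\|^2$.

Assume (i). The right side of \eqref{K1} is $\bO(w)$. Hence $Q=\bO(w)$ and $G_s(x(s))=\bO(\epsilon)$, and $x$ is bounded by \eqref{Gb}. Lemma \ref{Len}(ii) gives $\|Ax-b\|=\bO(\sqrt w/\tau)=\bO(\sqrt{\epsilon/\tau})$. Thus $\langle\ell_s,Ax-b\rangle=\bO(\epsilon)$, and \eqref{Gs} gives $f(x)-f^*=\bO(\epsilon)$. Lemma \ref{Lclu} completes the proof of (ii). Clearly (ii) implies (iii).

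Assume (iii), that is, $\zeta$ is bounded. By \eqref{K2}, $x$ is bounded and $Q=\bO(w)$. Then $\kappa$ is bounded by Lemma \ref{Len}(ii), and $\delta$ is bounded by \eqref{K3}.
\end{proof}

\section{Strong convergence of the primal trajectory without a saddle point}

Once the weak cluster points are known to be solutions, the negative parts of $N$ in Lemma \ref{Lkey} tend to zero. This gives the exact criterion.

\begin{theorem}\label{Tstrong}
Suppose that Assumption \ref{A1} holds. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\Delta(t^2\beta(t),\epsilon(t))=o(\epsilon(t))$.
\item[(ii)] Every solution of System \eqref{S} satisfies $\lim_{t\to+\infty}\|x(t)-\bar x\|=0$ and
$$|f(x(t))-f^*|=o(\epsilon(t)),\qquad\|Ax(t)-b\|=o\Big(\sqrt{\tfrac{\epsilon(t)}{t^2\beta(t)}}\Big),$$
$$t\|\dot x(t)\|+\|\lambda(t)\|=o\big(t\sqrt{\beta(t)\epsilon(t)}\big).$$
\item[(iii)] For some solution, $[f^*-f(x(t))]_+=o(\epsilon(t))$.
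\end{itemize}
They hold if $\omega(t^2\beta(t))=o(\epsilon(t))$, and they imply $\omega(t^2\beta(t))=\bO(\epsilon(t))$.
\end{theorem}

\begin{proof}
Statement (i) means that $\delta\to0$. Assume this. By Theorem \ref{Tmin} and Lemma \ref{Lclu}, $[N(x)]_-\to0$. So the right side of \eqref{K1} is $o(w)$, which gives $Q=o(w)$ and $G_s(x(s))=o(\epsilon)$. By \eqref{Gb}, $x(s)\to\bar x$. Lemma \ref{Len}(ii) gives the estimates for $Ax-b$, $\dot x$ and $\lambda$. Then \eqref{Gs} gives $f(x)-f^*=o(\epsilon)$. This proves (ii), which implies (iii).

Assume (iii), that is, $\zeta\to0$. Again $[N(x)]_-\to0$ by Theorem \ref{Tmin} and Lemma \ref{Lclu}, so \eqref{K2} gives $Q=o(w)$. By Lemma \ref{Len}(ii), $\kappa\to0$. By Theorem \ref{Tmin} and Lemma \ref{Lgap}(iii), $[N(p_s)]_-\to0$. Now \eqref{K3} gives $\delta\to0$.

The last assertion is Lemma \ref{Lgap}(iii).
\end{proof}

\begin{remark}
If $\Omega\ne\emptyset$, then $\omega(\tau)=\bO(1/\tau)=o(\epsilon)$, and (ii) always holds. Thus the condition $t^2\beta\epsilon\to+\infty$ of \cite{ZHF} is the form that $\omega(t^2\beta)=o(\epsilon)$ takes in the presence of a multiplier. Under \eqref{GC}, the $\liminf$ in \cite[Theorem 5.1]{ZHF} is a limit, and the integrability condition imposed there can be dropped. The bounds in (ii) also improve the bounds $\bO(\sqrt{\epsilon(t)})$ for the objective residual and the feasibility violation in \cite[Theorem 2.2(i)]{ZHF}.
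\end{remark}

For linear objectives the criterion is necessary for strong convergence alone, without any information on the values.

\begin{theorem}\label{Tlin}
Suppose that Assumption \ref{A1} holds, $f=\langle g,\cdot\rangle$ and $b=0$, so that $\bar x=0$. For any solution of System \eqref{S}, $x(t)\to\bar x$ if and only if $\Delta(t^2\beta,\epsilon)=o(\epsilon)$, and $x(t)$ is bounded if and only if $\Delta(t^2\beta,\epsilon)=\bO(\epsilon)$.
\end{theorem}

\begin{proof}
Only necessity remains to be proved. Let $x\to0$. By \eqref{dual},
$$\lambda'+a\lambda=AI_\tau[x]+\text{const},\qquad I_\tau[x]=o(T).$$
Solve this equation by variation of constants and use $\mu=(\lambda'+a\lambda)-(a-1)\lambda$. Since $T$ is increasing, we get $\mu+\rho Ax=n+Av$, where $n(s)$ is bounded and $v(s)=o(T(s))$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and put $\chi_k=\chi(\cdot-k)$ for $k=0,1,\dots$. Let $\hat\ell_k=n_k+Av_k$ be the average of $\mu+\rho Ax$ with weight $\chi_k\tau$. Then $n_k$ is bounded and $v_k=o(\tau(k))$. Multiply the primal equation by $\chi_k$ and integrate by parts:
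$$(g+A^T\hat\ell_k)\int\chi_k\tau\,ds=-\int(\chi_k''-a\chi_k'+w\chi_k)\,x\,ds=o(w(k)).$$
Hence $g+A^T\hat\ell_k=o(\epsilon(k))$. For $d_k=\hat\ell_{k+1}-\hat\ell_k$ we obtain
$$\|d_k\|^2=\langle d_k,n_{k+1}-n_k\rangle+\langle A^Td_k,v_{k+1}-v_k\rangle\le C\|d_k\|+o(w(k)).$$
So $d_k=o(\sqrt{W(k)})$. Since $W$ grows geometrically, summation gives $\hat\ell_k=o(\sqrt{W(k)})$. Finally, completing squares in \eqref{De} shows that
$$\Delta(\sigma,\eta)\le\frac{\|\hat\ell_k\|^2}{2\sigma}+\frac{\|g+A^T\hat\ell_k\|^2}{2\eta}.$$
With $(\sigma,\eta)=(\tau(s),\epsilon(s))$ and $k=\lfloor s\rfloor$, this gives $\delta\to0$. For bounded $x$, the same proof applies with $\bO$ in place of $o$.
\end{proof}

\section{Nonexistence of a method for all solvable problems}

The choice of $\epsilon$ in Theorem \ref{Tstrong} depends on the penalty gap. In this section we show that no method can avoid such a dependence. For given $\X,\Y,f,b$, let $\mathcal A$ be the set of bounded operators $A$ for which Problem \eqref{P} has a solution.

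\begin{definition}\label{Dm}
A \emph{method} may depend on $\X,\Y,f,b$ in any way. When run on $A\in\mathcal A$, it makes queries $(u_j,v_j)\in\X\times\Y$, $j=1,2,\dots$, and receives the answers $(Au_j,A^Tv_j)$. Each query is an arbitrary function of the previous answers. Its $k$-th iterate is
$$x_k(A)=\Phi_k(\mathbf h_k,A)\in\X,$$
where $\mathbf h_k$ is the list of the first $k$ answers. The only requirement is that, for fixed $k$ and $\mathbf h$, the map $\Phi_k(\mathbf h,\cdot)$ is continuous on $\mathcal A$ from the operator norm to the weak topology.
\end{definition}

If $\Phi_k$ ignores $A$, this is an arbitrary deterministic algorithm that uses $A$ through products with $A$ and $A^T$. Line searches, restarts and discontinuous parameter rules are allowed. If $\Phi_k$ ignores $\mathbf h_k$, the definition covers every dynamical system whose state at a finite time depends continuously on $A$, sampled at the times $t_0+k$. This includes System \eqref{S}, its well-posed feedback variants, and implicit schemes such as the proximal method of multipliers. Exact projection onto $\{x:Ax=b\}$ is not covered, since it is discontinuous in $A$ and would remove the constraint altogether.

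We use one fixed objective. Let $\mathcal H=\ell^2$, fix a unit vector $e\in\mathcal H$, and set
\begin{equation}\label{hard}
\begin{gathered}
\X=\Big\{x=(x^i)_{i\ge0}:\ x^i\in\mathcal H,\ \sum_i\|x^i\|^2<+\infty\Big\},\\
\Y=\X\times\mathcal H,\qquad b=((e,0,0,\dots),0),\\
f(x)=\frac12\|x^0\|^2+\frac12\sum_{n\ge1}\big(\|x^{2n-1}\|^2+16^{-n}\|x^{2n}\|^2\big).
\end{gathered}
\end{equation}
The function $f$ is strictly convex and $\nabla f$ is $1$-Lipschitz. Write $\xi_i(x)=\langle x^i,e\rangle$.

The operators below copy each number $\xi_i$ along an infinite chain of orthonormal vectors. Constraints on the $\xi_i$ can then be imposed far down the chains, where the method has not yet looked. For each $i$, let $(e^i_j)_{j\ge0}$ be an orthonormal sequence in $\mathcal H$ with $e^i_0=e$, and put
\begin{equation}\label{U}
U^i=\sum_{j\ge0}2^{-j-1}\langle\cdot,e^i_j\rangle e^i_{j+1},\qquad z^i=(I-U^i)^{-1}e=\sum_{j\ge0}2^{-j(j+1)/2}e^i_j .
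\end{equation}
Then $\|U^i\|=\frac12$. The number $\gamma=\|z^i\|$ does not depend on any choice, and $\gamma^2<1.3$. Define $\Gamma:\X\to\X$ by
$$(\Gamma x)^0=x^0-U^0x^0,\qquad(\Gamma x)^i=x^i-U^ix^i-\xi_i(x)e\quad(i\ge1).$$
Note that $\|\Gamma\|\le\frac32$. A \emph{row} is a triple $(c,m,y)$, where $c=(c_i)_{i\ge0}$ is a finitely supported real sequence, $m\ge1$ is an integer called its \emph{level}, and $0\ne y\in\mathcal H$. A \emph{chain operator} is a bounded operator of the form
\begin{equation}\label{chain}
Ax=\Big(\Gamma x,\ \sum_{(c,m,y)}\Big(\sum_ic_i\langle x^i,e^i_m\rangle\Big)y\Big),
\end{equation}
where the sum runs over a finite or countable list of rows whose vectors $y$ are pairwise orthogonal.

\begin{lemma}\label{Lchain}
For a chain operator, $Ax=b$ holds if and only if $x=(\xi_iz^i)_{i\ge0}$ with
$$\xi\in\ell^2,\qquad\xi_0=1,\qquad\sum_ic_i\xi_i=0\ \text{ for every row}.$$
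For such $x$ we have $\xi_i(x)=\xi_i$ and
$$f(x)=\frac{\gamma^2}2\Big(1+\sum_{n\ge1}(\xi_{2n-1}^2+16^{-n}\xi_{2n}^2)\Big).$$
A chain operator with finitely many rows has closed range.
\end{lemma}

\begin{proof}
By \eqref{U}, $\Gamma x=(e,0,0,\dots)$ means that $x^0=z^0$ and $x^i=\xi_i(x)z^i$ for $i\ge1$. For such $x$, the coefficient of $y$ in \eqref{chain} is $2^{-m(m+1)/2}\sum_ic_i\xi_i$. This proves the description of the feasible set, and the formula for $f$ follows.

Next, $\Gamma=(I-U)\Pi$, where $U=\bigoplus_iU^i$, $(\Pi x)^0=x^0$ and $(\Pi x)^i=x^i-\xi_i(x)z^i$ for $i\ge1$. The operator $I-U$ is invertible and $\Pi$ is a bounded idempotent. So $\Gamma$ has closed range, and so does every finite rank perturbation of $x\mapsto(\Gamma x,0)$.
\end{proof}

Fix a method, and write its dual queries as $v_l=((v_l^i)_i,v_l^*)$. We call a chain operator with finitely many rows \emph{adapted} if, in the run of the method on this operator,
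\begin{equation}\label{adapt}
e^i_j\perp u_l^i\quad\text{and}\quad e^i_j\perp v_l^i\qquad\text{for all }i\ge0\text{ and }j\ge l\ge1.
\end{equation}

\begin{lemma}\label{Lhide}
There is an adapted operator without rows. Further, let $A$ be adapted, let $c$ be finitely supported, and let $k\ge0$ and $\eta>0$. Then there are an integer $m>k$, larger than all levels of $A$, and an adapted operator $\tilde A$ such that:
\begin{itemize}
\item[(i)] $\tilde A$ has the same vectors $e^i_j$, $j\le m$, as $A$, and its rows are those of $A$ and one new row $(c,m,y)$;
\item[(ii)] $\tilde A$ and $A$ give the same first $m$ answers, and $\|\tilde A-A\|\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Under \eqref{adapt}, the $l$-th answer does not change if each series $U^i$ is cut to its terms with $j<l$. Call the answer computed with the cut series the \emph{truncated answer}. Apart from the rows, it involves only $e^i_0,\dots,e^i_l$.

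Choose $m$ larger than $k$ and all levels of $A$, with $2^{-m}\le\eta/2$. Choose $y\ne0$ with $\|c\|\|y\|\le\eta/2$, orthogonal to the vectors of the existing rows and to the queries $v_1^*,\dots,v_m^*$ made on $A$. Keep $e^i_j$ for $j\le m$ and add the row $(c,m,y)$.

Now run the method with truncated answers. The first $m$ queries and answers are those for $A$. Indeed, for $l\le m$ the new row contributes nothing, because $u_l^i\perp e^i_m$ and $v_l^*\perp y$. For $l>m$, when the $l$-th query has been made and before answering it, choose for each $i$ a unit vector $e^i_l$ orthogonal to $e^i_0,\dots,e^i_{l-1}$ and to $u^i_1,v^i_1,\dots,u^i_l,v^i_l$.

This defines $\tilde A$, and \eqref{adapt} holds for the queries produced. The truncated answers are therefore the true answers of $\tilde A$, so $\tilde A$ is adapted. Each $U^i$ has changed by at most $2^{-m}$ in norm, whence $\|\tilde A-A\|\le\eta$. The same procedure with $m=0$ and no rows proves the first assertion.
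\end{proof}

A \emph{gauge} is a nonincreasing function $\phi:(0,+\infty)\to(0,+\infty)$ that tends to zero at infinity and for which $\sigma\phi(\sigma)$ is nondecreasing. These are the properties of $\omega$ found in Lemma \ref{Lgap}(i).

\begin{theorem}\label{Tneg}
Let $\X,\Y,f,b$ be given by \eqref{hard}. Suppose that a method converges weakly to the solution for every $A\in\mathcal A$ with closed range and $\|A\|\le2$. Then:
\begin{itemize}
\item[(i)] There is $A\in\mathcal A$ with $\|A\|\le2$ for which $(x_k(A))$ is unbounded.
\item[(ii)] There is a positive nonincreasing function $\psi$ tending to zero with the following property. For every gauge $\phi$ that is not $\bO(\psi)$, the operator in (i) can be chosen so that $\omega=\bO(\phi)$.
\item[(iii)] If convergence is assumed only for those $A$ that also satisfy $\|\bar x\|\le2$, then (i) and (ii) hold with unboundedness replaced by
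$$\|\bar x\|\le2\quad\text{and}\quad\limsup_{k\to\infty}\|x_k(A)-\bar x\|\ge\tfrac12 .$$
\end{itemize}
\end{theorem}

\begin{proof}
Let $M_n=2^n$ for (i) and (ii), and $M_n=1$ for (iii). For $n\ge1$ consider the constraints
$$(\mathrm a_n)\quad\xi_{2n-1}+4^{-n}\xi_{2n}=2\cdot4^{-n}M_n\,\xi_0,\qquad\qquad(\mathrm b_n)\quad\xi_{2n}=0 .$$
Suppose that the rows of a chain operator impose $(\mathrm a_n)$ and $(\mathrm b_n)$ exactly for $n$ in a finite or infinite set $D$. By Lemma \ref{Lchain}, the problem is solvable, and its solution has the coordinates
\begin{equation}\label{sol}
\xi^D_0=1,\qquad\xi^D_{2n-1}=2\cdot4^{-n}M_n\le2^{1-n}\ \ (n\in D),\qquad\xi^D_i=0\ \text{ otherwise}.
\end{equation}
If $(\mathrm a_n)$ alone is added for one $n\notin D$, only two coordinates change. They become $\xi_{2n-1}=4^{-n}M_n$ and $\xi_{2n}=M_n$. When $M_n=1$, all these solutions have squared norm at most $\gamma^2(2+\frac4{15})<4$.

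\textbf{Step 1: a tree of problems with saddle points.} For each finite set $D$ of positive integers we construct an adapted operator $A_D$ imposing $(\mathrm a_n),(\mathrm b_n)$ for $n\in D$, together with an integer $k_D$ and a radius $r_D>0$. Denote its solution by $\bar x_D$. Since $A_D$ has closed range, we can fix $\lambda_D$ with $\nabla f(\bar x_D)+A_D^T\lambda_D=0$. We shall have $r_D\le1/(1+\|\lambda_D\|)$.

Let $A_\emptyset$ be adapted without rows, $k_\emptyset=0$ and $r_\emptyset=1/(1+\|\lambda_\emptyset\|)$. Suppose that $D$ has been treated, and let $E=D\cup\{n\}$ with $n$ larger than all elements of $D$.

By Lemma \ref{Lhide}, add $(\mathrm a_n)$ to $A_D$ while keeping the first $k_D$ answers. We obtain $B$ with $\|B-A_D\|\le2^{-n-2}r_D$. The method converges weakly on $B$, whose solution has $\xi_{2n}=M_n$. So there is $k_E>k_D$ with $\xi_{2n}(x_{k_E}(B))>M_n/2$. By the continuity in Definition \ref{Dm}, there is $r\in(0,2^{-n-2}r_D]$ such that
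\begin{equation}\label{fool}
\xi_{2n}(x_{k_E}(A))>M_n/2
\end{equation}
for every $A\in\mathcal A$ with $\|A-B\|\le2r$ that gives the same first $k_E$ answers as $B$.

Next add $(\mathrm b_n)$ to $B$ while keeping the first $k_E$ answers. We obtain $A_E$ with $\|A_E-B\|\le r$. Put $r_E=\min\{r,1/(1+\|\lambda_E\|)\}$. The closed balls in operator norm satisfy
\begin{equation}\label{balls}
\mathbb B(A_E,r_E)\subset\mathbb B(B,2r)\subset\mathbb B(A_D,2^{-n}r_D).
\end{equation}
By induction, every operator used lies within $\frac12$ of $A_\emptyset$ and so has norm at most $2$. The hypothesis on the method therefore applies to each $B$.

\textbf{Step 2: the method fails on every infinite branch.} Let $D=\{n_1<n_2<\cdots\}$ and $D_j=\{n_1,\dots,n_j\}$. By \eqref{balls}, $A_{D_j}$ converges in norm to an operator $A_D$ that lies in all the balls $\mathbb B(A_{D_j},r_{D_j})$, and
\begin{equation}\label{close}
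\|A_D-A_{D_j}\|\le2^{-n_{j+1}}r_{D_j}.
\end{equation}
The levels increase strictly along the branch, so each chain vector is eventually constant. Hence $A_D$ is the chain operator with these limiting vectors and all rows of the branch. Thus $A_D\in\mathcal A$, and its solution $\bar x_D$ is given by \eqref{sol}.

All operators after $A_{D_j}$ on the branch give the same first $k_{D_j}$ answers as $A_{D_j}$, and so does their limit. Therefore \eqref{fool} applies to $A_D$ at every stage. Since $\xi_{2n_j}(\bar x_D)=0$, we get
$$\|x_{k_{D_j}}(A_D)-\bar x_D\|>M_{n_j}/2\qquad\text{for all }j.$$
This proves (i) and its counterpart in (iii).

\textbf{Step 3: the penalty gap on a branch.} Put
$$R_n=1+\max\{\|\lambda_E\|:E\subset\{1,\dots,n\}\}.$$
These numbers do not depend on the branch. Since $\|(I-U^i)^{-1}\|\le2$, the vectors $z^i$ of $A_D$ and of $A_{D_j}$ differ by at most $4\|A_D-A_{D_j}\|$. By \eqref{sol}, $\|\xi^{D_j}\|\le2$ and $\gamma\|\xi^D-\xi^{D_j}\|\le3\cdot2^{-n_{j+1}}$. Together with \eqref{close}, this gives $\|\bar x_D-\bar x_{D_j}\|\le11\cdot2^{-n_{j+1}}$. Hence
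$$\|\nabla f(\bar x_D)+A_D^T\lambda_{D_j}\|\le\|\bar x_D-\bar x_{D_j}\|+\|A_D-A_{D_j}\|\|\lambda_{D_j}\|\le12\cdot2^{-n_{j+1}}.$$
By \eqref{g3}, the penalty gap for $A_D$ satisfies
\begin{equation}\label{omD}
\omega(\sigma)\le\frac{R_{n_j}^2}{2\sigma}+12\cdot2^{-n_{j+1}}\qquad\text{for all }j\ge1\text{ and }\sigma>0.
\end{equation}

\textbf{Step 4: choice of the branch.} The numbers $\sigma_n=2^nR_n^2$ increase strictly to infinity. Let $\psi=2^{-n}$ on $[\sigma_n,\sigma_{n+1})$ and $\psi=1$ on $(0,\sigma_1)$. Given a gauge $\phi$ that is not $\bO(\psi)$, take
$$D=\{n:\phi(\sigma_n)\ge2^{-n}\}.$$
This set is infinite, since otherwise $\phi\le\psi$ for all large arguments. For $\sigma_{n_j}\le\sigma\le\sigma_{n_{j+1}}$, the two monotonicity properties of $\phi$ give
$$\sigma\phi(\sigma)\ge\sigma_{n_j}\phi(\sigma_{n_j})\ge R_{n_j}^2,\qquad\phi(\sigma)\ge\phi(\sigma_{n_{j+1}})\ge2^{-n_{j+1}}.$$
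By \eqref{omD}, $\omega(\sigma)\le13\,\phi(\sigma)$ for all $\sigma\ge\sigma_{n_1}$. This proves (ii) and completes the proof of (iii).
\end{proof}

\begin{remark}
Without constraints, one regularized gradient flow converges strongly on every solvable convex problem \cite{CPS}. Without an objective, the Landweber iteration converges strongly on every solvable equation $Ax=b$ with $\|A\|\le1$ \cite{EHN}. Theorem \ref{Tneg} shows that no such result exists when the two are combined, even if the objective is a known quadratic and a bound on the solution is given.
\end{remark}

\section{Universality of the regularized system}

For a nonempty family $\mathcal G$ of gauges, let $\mathcal P(\mathcal G)$ be the class of all solvable problems \eqref{P} such that $\omega=\bO(\phi)$ for some $\phi\in\mathcal G$. The family is arbitrary, and a method is not told which $\phi$ applies. By Lemma \ref{Lgap}(iv), the smallest such class is obtained for $\mathcal G=\{1/\sigma\}$ and consists of the problems with a saddle point. The largest consists of all solvable problems, because $\omega(\sigma)+1/\sigma$ is always a gauge.

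\begin{theorem}\label{Tuniv}
Let $\alpha,\theta,\rho,\beta$ be as in Assumption \ref{A1}, with \eqref{SC} and $\int_{t_0}^tu\beta(u)\,du=\bO(t^2\beta(t))$. For every nonempty family $\mathcal G$ of gauges, the following statements are equivalent.
\begin{itemize}
\item[(i)] Some method converges weakly to a solution on every problem in $\mathcal P(\mathcal G)$.
\item[(ii)] Some method converges strongly to a solution on every problem in $\mathcal P(\mathcal G)$ with $\|\bar x\|\le2$.
\item[(iii)] There is a positive nonincreasing function $\psi$ tending to zero such that $\phi=\bO(\psi)$ for every $\phi\in\mathcal G$.
\item[(iv)] There is a function $\epsilon$ satisfying Assumption \ref{A1} such that, for every problem in $\mathcal P(\mathcal G)$ and all initial data, the primal trajectory of System \eqref{S} converges strongly to $\bar x$, with the rates of Theorem \ref{Tstrong}(ii).
\end{itemize}
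\end{theorem}

\begin{proof}
By Gronwall's inequality, the solution of System \eqref{S} at a finite time depends continuously on $A$. So (iv) implies (i) and (ii).

The class $\mathcal P(\mathcal G)$ contains all solvable problems whose operator has closed range. A method as in (i) or (ii) therefore satisfies the corresponding hypothesis of Theorem \ref{Tneg}. Let $\psi$ be the function given by that theorem. If some $\phi\in\mathcal G$ were not $\bO(\psi)$, the method would fail on a problem in $\mathcal P(\mathcal G)$. Thus each of (i) and (ii) implies (iii).

Assume (iii). As in Lemma \ref{Lw}, the hypotheses on $\beta$ give $\tau\le T\le K\tau$ for some $K$. Hence $\tau\to+\infty$ and $\tau(r)\le Ke^{-(s-r)/K}\tau(s)$ for $r\le s$. Choose a positive, continuous, nonincreasing function $\chi$ tending to zero such that $\chi(s)^2\ge\psi(\tau(s))$ for large $s$. Define $\epsilon$, in the time $s$, by
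$$\epsilon'=\frac1{2K}(\chi-\epsilon),\qquad\epsilon(0)=\chi(0).$$
Variation of constants shows that $\epsilon\ge\chi$ and $\epsilon\to0$. Consequently $-\frac{\epsilon}{2K}\le\epsilon'\le0$, so $\epsilon(r)\le e^{(s-r)/(2K)}\epsilon(s)$ for $r\le s$. It follows that
$$\int_0^sw\,dr\le Kw(s)\int_0^se^{-(s-r)/(2K)}dr\le2K^2w(s),$$
which is \eqref{GC}. For each problem in $\mathcal P(\mathcal G)$ we have $\omega(\tau)=\bO(\psi(\tau))=\bO(\epsilon^2)=o(\epsilon)$. Theorem \ref{Tstrong} gives (iv).
\end{proof}

\begin{remark}
The hypotheses hold, for instance, for $\alpha=3$, $\theta=\frac12$, $\rho=0$ and $\beta\equiv1$. Every countable family $\{\phi_n\}$ satisfies (iii), with $\psi=\sum_n2^{-n}\min\{1,\phi_n\}$. In particular, every solvable problem is solved by System \eqref{S} with a suitable $\epsilon$. The family of all gauges does not satisfy (iii), by Theorem \ref{Tneg}(i).
\end{remark}

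\begin{remark}
Take any method that converges weakly on the problems with a saddle point, and let $\mathcal G$ consist of all gauges $\phi$ such that it converges weakly on $\mathcal P(\{\phi\})$. By Theorem \ref{Tuniv}, System \eqref{S} with a single $\epsilon$, fixed in advance, converges strongly on all these classes. In this sense no adaptive choice of the parameters, and no other dynamics, has a wider range than fixed schedules in System \eqref{S}. The comparison concerns which problems are solved. It says nothing about speed, and randomized algorithms are not considered.
\end{remark}

\section{Examples}

The first example exhibits the threshold of Theorem \ref{Tlin}. The second gives an explicit $\epsilon$ for a large class of problems.

\begin{example}\label{E1}
Let $\X=\Y=\ell^2$, $A=\mathrm{diag}(2^{-j})_{j\ge0}$, $b=0$ and $f(x)=\sum_j2^{-\nu j}x_j$, where $0<\nu<1$. Then $S=\{0\}$ and $\Omega=\emptyset$.
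\end{example}

For $\eta\le\sigma$, splitting the sum where $4^{-j}$ passes $\eta/\sigma$ gives
$$\Delta(\sigma,\eta)=\frac12\sum_{j\ge0}\frac{4^{-\nu j}}{\sigma4^{-j}+\eta}\asymp\sigma^{-\nu}\eta^{\nu-1}.$$
Let $\alpha,\theta,\rho$ be as in Assumption \ref{A1}. Take $\beta=t^q$ and $\epsilon=t^{-r}$ with $0<r<q+2\le1/\theta$, and put $r^*=\frac{\nu(q+2)}{2-\nu}$. By Theorem \ref{Tlin}, every primal trajectory
\begin{itemize}
\item converges strongly to $\bar x$ if $r<r^*$;
\item is bounded but does not converge strongly to $\bar x$ if $r=r^*$;
\item is unbounded if $r^*<r<q+2$.
\end{itemize}
In all three cases $t^2\beta\epsilon\to+\infty$.

Systems that regularize both variables with the same parameter are built around the saddle point of $\Lag(x,\lambda)+\frac\eta2\|x\|^2-\frac\eta2\|\lambda\|^2$. Its primal part is $p(1/\eta,\eta)$, and here
$$\|p(1/\eta,\eta)\|^2=\sum_{j\ge0}\frac{4^{-\nu j}}{(4^{-j}/\eta+\eta)^2}\asymp\eta^{2\nu-2}\to+\infty\qquad(\eta\to0).$$
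That curve is unbounded however slowly it is traversed. In System \eqref{S}, the effective penalty $t^2\beta$ can be chosen independently of $\epsilon$, and this makes Theorem \ref{Tuniv} possible.

\begin{example}
Let $E_d$ be the spectral projector of $A^TA$ on $[0,d]$, and let $g=\nabla f(\bar x)$. Consider all solvable problems such that $\|E_dg\|=\bO(|\ln d|^{-\nu})$ as $d\to0$, for some $\nu>0$.
\end{example}

This covers all H\"older and logarithmic source conditions on $g$. The vector $\ell=-A(A^TA)^{-1}(I-E_d)g$, with the inverse taken on the range of $I-E_d$, satisfies $\|\ell\|^2\le\|g\|^2/d$ and $g+A^T\ell=E_dg$. With $d=\sigma^{-1/2}$, inequality \eqref{g3} gives $\omega(\sigma)=\bO((\ln\sigma)^{-\nu})$. Take
$$\alpha=3,\qquad\theta=\tfrac12,\qquad\beta\equiv1,\qquad\epsilon(t)=\frac1{\ln\ln t},\qquad t_0=3.$$
By Theorem \ref{Tstrong}, System \eqref{S} converges strongly to $\bar x$ on all these problems, without knowledge of $\nu$.

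\appendix
\section{Some auxiliary results}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}\label{Lclu}
Let $y(s)\in\X$ be bounded for large $s$, with $Ay(s)\to b$ and $\limsup f(y(s))\le f^*$ as $s\to+\infty$. Then all weak sequential cluster points of $y$ belong to $S$, $f(y(s))\to f^*$, and $[N(y(s))]_-\to0$.
\end{lemma}

\begin{proof}
Every sequence $s_n\to+\infty$ has a subsequence along which $y(s_n)\rightharpoonup\hat y$. Then $A\hat y=b$, so weak lower semicontinuity gives $f^*\le f(\hat y)\le\liminf f(y(s_n))$. Hence $\hat y\in S$ and $f(y(s_n))\to f^*$. Also $\liminf N(y(s_n))\ge N(\hat y)\ge0$. Since the sequence was arbitrary, the claims follow.
\end{proof}

\begin{lemma}\label{Lrel}
Let $c\ge0$ and $m$ be continuous on $[0,+\infty)$, with $m$ taking values in a Hilbert space, and let $J'=c(m-J)$. Then $\|J(s)\|\le\max\{\|J(0)\|,\max_{[0,s]}\|m\|\}$.
\end{lemma}

\begin{proof}
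With $F(s)=\exp\int_0^sc\,dr$ we have $J(s)=F(s)^{-1}\big(J(0)+\int_0^sF'm\,dr\big)$. This is an average of $J(0)$ and of values of $m$ on $[0,s]$.
\end{proof}

\end{document}
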